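# THE OPTIMAL BASIS OF A RANDOM GENERALIZED ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the shape of the optimal basis of the linear relaxation of the generalized assignment problem with $n$ jobs and $m\ge3$ machines. Sizes and costs are independent and uniform on intervals, and the capacities are equal, binding and feasible. If $n/(m^2\ln m)\to\infty$, the split jobs asymptotically form a random mapping of the machines, with weight $1-r^k$ on each cycle of length $k\ge2$ for an explicit $r<1$. If $m\to\infty$ and only $n/(m\ln m)\to\infty$, the basis has about $\frac12\ln m$ components, with Poisson–Dirichlet sizes, and on the order of $\sqrt m$ machines lie on cycles. In this range at least 58% of the machines supply a violated cover inequality. If $n/m\to\infty$ but $n=o(m\ln m)$, there are $m^{1-o(1)}$ components.

## 1 Introduction

In the generalized assignment problem, $n$ jobs are placed on $m$ capacitated machines at least cost, and both the size and the cost of a job vary with the machine. The linear relaxation is a generalized network, so each component of a basis is a tree together with one more edge or a slack. Benders and van Nunen ([3]) showed that a basic solution splits at most $m$ jobs. Trick ([17]) used these components to obtain a heuristic and several classes of violated inequalities, which he tested on random instances.

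What his methods find depends on the shape of the basis. One cover inequality is guaranteed for each component with a split job, and the cycle inequalities come from the basis cycles. It is therefore natural to ask what the optimal basis of a random instance looks like. Does it have one component or many? Are its cycles long or short?

Probabilistic work on the problem has dealt with feasibility and optimal value ([15, 16]), and with the integrality gap and exact solution for fixed $m$ (Dyer and Frieze [4]). We know of none on the shape of the basis. Conditioning on an optimal basis is a standard tool ([5]), and for the ordinary assignment problem the basis tree and the dual variables have been used to study other quantities ([2, 13]).

The closest work is in quantile regression. Koenker and Bassett ([11]) write the density of the estimator as a sum over bases, and Knight ([10]) finds a squared determinant law for the optimal basis when the number of regressors is fixed. Our Lemma 3 is a calculation of this kind. Forman ([7]) and Kenyon ([9]) study forests of one-trees with determinant weights. The main difficulty here is that the number of capacity constraints may be almost proportional to $n$.

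In this paper, we answer the question for the continuous form of Trick's first generator, with capacities that are binding and feasible. We show that when $n/(m\ln m)\to\infty$ the basis defines a mapping of the machines to themselves which, apart from a discount on short cycles, is nearly uniform one machine at a time. This gives the limiting distribution of the whole graph of split jobs when $n/(m^2\ln m)\to\infty$. In the wider range, with $m\to\infty$, it gives the number and sizes of the components, the number of machines on cycles, and a linear lower bound on the number of cuts. None of these four limits depends on the parameters of the generator. Finally, we show that $m\ln m$ is the right order for the threshold.

## 2 Formulation and Prices

Job $j$ has size $a_{ij}$ and cost $c_{ij}$ on machine $i$, and every machine has capacity $b$. The linear relaxation *LGAP* is to

Minimize $\sum_{i,j}c_{ij}x_{ij}$
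Subject to

$$\sum_j a_{ij}x_{ij}\le b\ \text{ for all } i,\qquad \sum_i x_{ij}=1\ \text{ for all } j,\qquad x\ge0.$$

Its dual maximizes $\sum_j u_j-b\sum_i\lambda_i$ subject to $u_j\le c_{ij}+\lambda_ia_{ij}$ and $\lambda\ge0$. We call $\lambda_i$ the *price* of machine $i$. The *basis graph* joins $i$ to $j$ when $x_{ij}$ is basic. A job is *split* if one of its variables is fractional.

Fix $0<\alpha<\beta$ and a target size $\kappa$. Sizes are uniform on $[\alpha,\beta]$, costs are uniform on an interval, all are independent, and $b=\kappa n/m$. Shifting and scaling the costs does not change the basis, so we take them uniform on $[0,m]$. The number $m$ may depend on $n$. We always assume

$$m\ge3,\qquad \alpha+\frac{\beta-\alpha}{m+1}<\kappa<\frac{\alpha+\beta}2. \tag{1}$$

The lower limit is the expected smallest size of a job. The upper limit is its expected size on its cheapest machine. With sizes in $[5,25]$, as in [17], this allows $\kappa=10$ for $m\ge4$ and $\kappa=7.5$ for $m\ge8$.

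Except in Theorem 5, we also assume

$$n/(m\ln m)\to\infty. \tag{2}$$

Equivalently, $\varepsilon=\sqrt{m\ln n/n}$ tends to 0. Put $D=\varepsilon n/m=(\ln n)/\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\beta,\kappa$. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

With probability 1, a feasible LGAP is nondegenerate and has a unique optimal basis. Nonbasic reduced costs are nonzero because the costs are continuous. A basic variable is a rational function of the sizes, so we need only check that it does not vanish identically. If it did, then by scaling rows it would vanish for all capacity vectors, and its row of the inverse basis matrix would be zero in every machine coordinate. This is impossible for a slack. For a variable $x_{ij}$, it forces the row to be the unit vector of job $j$, which gives $x_{ij}=1$.

We first show that all prices are nearly equal. At a common price $\pi$, say that job $j$ *prefers* the machines minimizing $c_{ij}+\pi a_{ij}$. Its size on a preferred machine is nonincreasing in $\pi$. Let $\mu(\pi)$ be the expectation of this size.

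**Lemma 1** *There is a unique $\ell$ with $\mu(\ell)=\kappa$, and it is bounded above and away from zero uniformly in $m$. With high probability LGAP is feasible and $\lambda_i=\ell+O(\varepsilon)$ for every $i$.*

PROOF: The limits in (1) are $\mu(\infty)$ and $\mu(0)$. Costs have density $1/m$, so a job changes its preference between $\pi$ and $\pi'$ with probability $O(|\pi-\pi'|)$. Thus $\mu$ is Lipschitz, a root exists, and every root is $\Omega(1)$.

For the upper bound let $\delta=(\kappa-\alpha)/4$. If $K$ is a large constant and $m\ge K$, then with probability at least $1-\delta/\beta$ a job has a machine with size at most $\alpha+\delta$ and cost at most $K$. Hence $\mu(K/\delta)\le\alpha+3\delta<\kappa$. Only finitely many $m$ remain.

Next, let $P$ be a constant exceeding every root by 1. We claim that

$$\mu(\pi)-\mu(\pi')=\Omega(\pi'-\pi)\qquad\text{for }0\le\pi<\pi'\le P. \tag{3}$$

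Choose $\eta>0$ with $3\eta\le\min\{\beta-\alpha,1/(4P)\}$. Dropping the job index, suppose that

$$a_1\in[\alpha+2\eta,\alpha+3\eta],\quad a_2\le\alpha+\eta,\quad c_1\le\tfrac14,\quad \pi<\frac{c_2-c_1}{a_1-a_2}<\pi',$$

and that all other costs exceed 1. This has probability $\Omega((\pi'-\pi)/m^2)$. The preference then moves from machine 1 to machine 2, and the size falls by at least $\eta$. These events are disjoint for the $m(m-1)$ ordered pairs of machines, which proves (3) and uniqueness.

Let $G_v(\pi)$ be the total size on $v$ of the jobs preferring $v$. For fixed $\pi\in[0,\infty]$, Bernstein's inequality gives

$$G_v(\pi)=n\mu(\pi)/m+O(D) \tag{4}$$

with probability $1-O(n^{-6})$. Preferences change at no more than $nm^2$ breakpoints, each determined by one job. By conditioning on that job we obtain (4) at every breakpoint, as well as at $0$ and $\infty$. Only one job is tied at a breakpoint and $\mu$ is monotone, so with high probability (4) holds for all $v$ and $\pi$. The preferences at $\ell+1$ then give a feasible solution.

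Let $v$ have the largest price. If $\lambda_v>0$ then $v$ is full, and every job using $v$ prefers it at the common price $\lambda_v$. So $G_v(\lambda_v)\ge b$, and (3) and (4) give $\lambda_v\le\ell+O(\varepsilon)$.

Now let $v$ have the smallest price. Every job preferring only $v$ at the common price $\lambda_v$ is assigned entirely to $v$. So $G_v(\lambda_v)\le b+\beta$ and $\lambda_v\ge\ell-O(\varepsilon)$. □

In particular, with high probability every machine is full and every component has a true cycle. The optimal solution is then unchanged if a positive multiple of the sizes is subtracted from the costs. Theorems 2 through 4 therefore also hold for the correlated costs of Trick's third generator, taken in continuous form and with our capacities.

The basis will depend on the generator through one number. For a cost $c$ and a size $a$, put

$$S(u,\pi)=\Pr(c+\pi a>u),\qquad I(u,\pi)=\{a\in[\alpha,\beta]:0\le u-\pi a\le m\}.$$

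An empty interval is regarded as the appropriate endpoint, $\alpha$ or $\beta$. The endpoints of $I$ are then monotone in $u$. They and $S$ are Lipschitz in $(u,\pi)$ for $\pi$ near $\ell$. We omit $\pi$ when it equals $\ell$.

Let $T$ be the symmetric distribution on pairs $(s,t)$ with density proportional to

$$\int S(u)^{m-2}\,\mathbf 1\{s,t\in I(u)\}\,du.$$

This is the distribution of the two sizes of a job that is tied between two preferred machines at price $\ell$. Define

$$r=\frac{E_T[st]}{E_T[s^2]}.$$

Let $Q$ be $T$ reweighted by $s^2$, so that $r=E_Q[t/s]$.

A *test function* is a function $F$ on $[\alpha,\beta]^2$ that is bounded by 1 and has Lipschitz constant at most 1. For intervals $I$ and $I'$, let $\varphi_F(I,I')$ be the integral over $s\in I$ of the average of $s^2F(s,t)$ over $t\in I'$. It is bounded, and Lipschitz in the four endpoints.

Put $Y_{ij}=c_{ij}+\ell a_{ij}$ and $\bar u_j=\min_iY_{ij}$. Let $\sigma(j)$ attain the minimum, and put $R_j=1/S(\bar u_j)$. We record some facts about one job.

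The machine $\sigma$ is uniform and independent of $\bar u$. Since $S(\bar u)$ is the largest of $m$ uniform variables, $\Pr(R>y)=y^{-m}$ for $y\ge1$, and $ER^2\le3$. The density of $\bar u$ is $S(u)^{m-1}|I(u)|/(\beta-\alpha)\le1$. Given $\bar u$, the size on $\sigma$ is uniform on $I(\bar u)$. On the support of $\bar u$,

$$|I(u)|=\min\{\beta-\alpha,\ m/\ell,\ (u-\ell\alpha)/\ell,\ (m+\ell\beta-u)/\ell\},$$

so $|I(\bar u)|=\Omega(1)$ with probability at least $1/2$.

With $\zeta=E[R\,\varphi_1(I(\bar u),I(\bar u))]$, the formula for the density gives

$$E[R\,\varphi_F(I(\bar u),I(\bar u))]=\zeta E_QF,\qquad \zeta(1-r)=\tfrac1{12}E[R\,|I(\bar u)|^3]. \tag{5}$$

Hence $\zeta$ is bounded above and away from zero, and $1-r=\Omega(1)$.

## 3 Weighting the Bases

Following the proof of Theorem 1 of [17], direct every tree edge toward the cycle of its component, and choose a direction around each cycle. Each job $j$ then points to a machine $p(j)$, and each machine $i$ points to a job $q(i)$. The split jobs are the values of $q$. Put

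$$f(i)=p(q(i)),\qquad s_i=a_{i,q(i)},\qquad t_i=a_{f(i),q(i)},\qquad x_i=x_{i,q(i)}.$$

The mapping $f$ is *loopless*: $f(i)\ne i$ for all $i$. Its components and cycles are those of the basis, and we measure both by counting machines.

The *gain* of a cycle $\Gamma$ is $\gamma=\prod_{i\in\Gamma}t_i/s_i$. Reversing the cycle inverts its gain. We choose the directions independently, taking a direction of gain $\gamma$ with probability $1/(1+\gamma^2)$.

Our plan is to condition on the triple $(\lambda,u,p)$ and to show that $q$ remains very random. Write $J_v=p^{-1}(v)$, $S_{ij}=S(u_j,\lambda_i)$ and $I_{ij}=I(u_j,\lambda_i)$.

Let $R^*=(n\ln n)^{1/m}$. If $m\ge\ln n$ then $R^*\le e^2$. Otherwise $R^*\le(n\ln n)^{1/3}$ and $D\ge\sqrt n$. In both cases

$$\varepsilon R^*\to0,\qquad R^*\min\{m,D\}=O(D). \tag{6}$$

**Lemma 2** *There is a constant $C_0$ such that, with high probability, no machine has more than $C_0D$ preimages under $f$, and the following hold for all $i\ne v$ and all test functions $F$:*

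*(a) the midpoints of the intervals $I_{vj}$, $j\in J_v$, sum to $b+O(D)$, and their squared lengths sum to $\Omega(n/m)$;*

*(b) $\sum_{j\in J_v}\varphi_F(I_{ij},I_{vj})/S_{ij}=(n/m)(\zeta E_QF+O(\varepsilon))$;*

*(c) $1/S_{ij}\le2R^*$ for every $j$.*

PROOF: By Lemma 1 we may assume that $u_j=\bar u_j+O(\varepsilon)$, and that every basic edge has $Y_{ij}\le\bar u_j+\delta$, for a deterministic $\delta=O(\varepsilon)$. Let $K_{vj}$ count the machines $i\ne v$ for which both $Y_{ij}$ and $Y_{vj}$ are at most $\bar u_j+\delta$. Then $v$ has at most $\sum_jK_{vj}$ preimages. Also, $J_v$ and $\sigma^{-1}(v)$ differ only in jobs with $K_{vj}\ge1$.

If $K_{vj}\ge k$, then $k$ other values lie within $\delta$ of $Y_{vj}$, and $Y_{vj}$ exceeds none of the remaining $m-k-1$ values by more than $\delta$. So

$$\Pr(K_{vj}\ge k)\le\binom{m-1}k\Big(\frac{2\delta}m\Big)^k\Big(\frac1{m-k}+\frac\delta m\Big)\le\frac{(k+2)(2\delta)^k}{k!\,m}.$$

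Therefore $E\exp(\sum_jK_{vj})=\exp(O(D))$. For large $C_0$, the sum exceeds $C_0D$ with probability at most $e^{-D}=o(1/m)$. This proves the first claim.

With high probability $R_j\le R^*$ for all $j$, and for all $v$ and $y$,

$$\sum_{\sigma(j)=v}R_j^2=O(n/m),\qquad\sum_{K_{vj}\ge1}R_j=O(D), \tag{7}$$

$$\sum_{\sigma(j)=v}R_j\mathbf 1\{\bar u_j\le y\}=\frac nmE[R\,\mathbf 1\{\bar u\le y\}]+O(D). \tag{8}$$

To see this, truncate $R_j$ at $1/\varepsilon$ and apply Bernstein's inequality. The truncation changes $ER$ by $O(\varepsilon)$, and by (6) it changes no term when all $R_j\le R^*$. In (8), monotonicity reduces the values of $y$ to $n$ quantiles. For the mean of the second sum in (7), put $M=\min_{i\ne v}Y_{ij}$. Then $R_j\le1/S(M)$, which has expectation at most 2, and $\Pr(K_{vj}\ge1\mid M)\le2\delta/m$.

By (6), $1/S_{ij}=R_j+O(\varepsilon R_j^2)\le2R_j$, which gives (c). The endpoints of $I_{ij}$ are within $O(\varepsilon)$ of those of $I(\bar u_j)$. So by (7) the sum in (b) is

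$$\sum_{\sigma(j)=v}R_j\,\varphi_F(I(\bar u_j),I(\bar u_j))+O(D).$$

The function $\varphi_F(I(u),I(u))$ has total variation $O(1)$. Integration by parts in (8), together with (5), gives (b).

The same argument applies to $S(u)$ times the midpoint of $I(u)$, and to $S(u)|I(u)|^2$. Since the midpoint of $I(\bar u)$ has expectation $\mu(\ell)=\kappa$, this gives (a). □

Call a triple *regular* if $\lambda>0$ and (a)–(c) hold, and fix such a triple. Call a loopless mapping, defined on some or all of the machines, *light* if no machine has more than $C_0D$ preimages.

A *configuration* on a set $A$ of machines specifies, for each $i\in A$, a job $q(i)\notin J_i$, a size $s_i\in I_{i,q(i)}$ and a value $x_i>0$. The jobs in $q(A)$ are *used*. For each used job it also specifies a size $a_{p(j),j}\in I_{p(j),j}$, and we require $X_j=\sum_{q(i)=j}x_i<1$. We integrate over configurations with counting measure for $q$, Lebesgue measure for $s_i$ and $x_i$, and the uniform probability measure for $a_{p(j),j}$.

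Put

$$L_v=s_vx_v\mathbf 1\{v\in A\}+\sum_{j\in J_v\text{ used}}a_{vj}(1-X_j).$$

Let $g_v$ be the density of a sum of independent uniform variables on the intervals $I_{vj}$, one for each unused $j\in J_v$. When $p\circ q$ is light, such jobs exist by (a). Define

$$\Phi=\prod_{i\in A}\frac{s_i^2}{S_{i,q(i)}}\ \prod_vg_v(b-L_v).$$

When $A$ contains every machine, also define

$$W=\prod_\Gamma w(\Gamma),\qquad w(\Gamma)=\frac{(1-\gamma)^2}{1+\gamma^2}\in[0,1].$$

**Lemma 3** *Given a regular triple, and given that $f$ is light, the configuration of the optimal basis has density proportional to $\Phi W$.*

PROOF: Fix $p$ and $q$. In the basis matrix, subtract column $(f(i),q(i))$ from column $(i,q(i))$ for each $i$. Eliminating the job rows leaves the $m\times m$ matrix $B$ with columns $s_ie_i-t_ie_{f(i)}$. The absolute determinant is therefore

$$\Delta=\prod_is_i\prod_\Gamma|1-\gamma|.$$

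The basic costs are $u_j-\lambda_ia_{ij}$. Changing variables from these costs to $(\lambda,u)$ contributes a factor $\Delta$ and restricts each basic size to $I_{ij}$. Each nonbasic pair independently has positive reduced cost with probability $S_{ij}$.

It remains to impose primal feasibility. Choose one unused job in each $J_v$. With the other sizes fixed, the capacity equations express the sizes of these $m$ jobs as an affine function of $(x_1,\dots,x_m)$ with matrix $-B$. Changing variables contributes a second factor $\Delta$, and feasibility becomes $x_i>0$, $X_j<1$. Integrating over the other unused sizes in $J_v$ gives $g_v(b-L_v)$ times the product of the lengths $|I_{vj}|$ of all its unused jobs.

Now divide by $\prod_{i,j}S_{ij}$ and by $\prod_j|I_{p(j),j}|/S_{p(j),j}$, which depend only on the triple. Relative to our measure on configurations, what remains is a constant times

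$$\Delta^2\prod_iS_{i,q(i)}^{-1}\prod_vg_v(b-L_v).$$

Multiplying by the probability $\prod_\Gamma(1+\gamma^2)^{-1}$ of the chosen directions gives $\Phi W$. □

The factors $g_v$ tie the machines together. The next lemma shows that each of them varies slowly.

**Lemma 4** *Let $g$ be the density of a sum of independent uniform variables on intervals of length at most $\beta$. Let the sum have mean $z_0$ and variance $V$. If $|z-z_0|\le e^{-\beta}V$, then the one-sided derivatives of $\ln g$ at $z$ are $O(|z-z_0|/V+V^{-1/2})$.*

PROOF: Reweight $g(y)$ by $e^{\theta y}$, where $|\theta|\le1$. The density of each summand is multiplied by at least $e^{-\beta}$, so the new variance is at least $e^{-\beta}V$. This variance is the derivative of the mean in $\theta$. Hence some $\theta=O(|z-z_0|/V)$ gives a log-concave density $h$ with mean $z$.

A log-concave density is at most the reciprocal of its standard deviation, and has mass at least $1/e$ on each side of its mean ([12], Lemmas 5.4 and 5.5). If $\ln h$ has a supporting line of slope $k\ne0$ at $z$, the mass on one side is at most $h(z)/|k|$. So $|k|\le e\,h(z)=O(V^{-1/2})$. The slopes of $\ln g$ and $\ln h$ differ by $\theta$. □

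For a light $f$ on $A$, let $Z(f)$ be the integral of $\Phi$ over configurations with $p\circ q=f$. Let $P_f$ be the distribution on these configurations with density $\Phi/Z(f)$.

**Lemma 5** *Let $f$ be light on $A$, let $i\in A$, and let $f'$ be the restriction of $f$ to $A\setminus\{i\}$. Let $d$ be the number of other machines in $A$ with the same image as $i$. Then*

$$Z(f)/Z(f')=(1+O(\varepsilon))\,\zeta n/m.$$

*Under $P_f$, given the configuration on $A\setminus\{i\}$:*

*(a) each test function $F(s_i,t_i)$ has expectation $E_QF+O(\varepsilon)$;*

*(b) $x_i$ is within $O(\varepsilon)$ of uniform on $[0,1]$ in total variation;*

*(c) $q(i)$ is shared with another machine with probability $O(dR^*m/n)=O(\varepsilon)$.*

PROOF: Let $v=f(i)$. Adding $i$ to a configuration moves the arguments of $g_i$ and $g_v$ by at most $\beta$, and may remove one summand from $g_v$. No other density changes.

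By lightness and Lemma 2(a), each density involved has variance $\Omega(n/m)$ and is evaluated within $O(D)$ of its mean. Its logarithmic slope there is $O(\varepsilon)$, by Lemma 4. A density with one more summand is an average of translates, by at most $\beta$, of the density without it. So adding $i$ multiplies the product of the densities by $1+O(\varepsilon)$.

Apart from this factor, an unused job $j\in J_v$ contributes $\varphi_F(I_{ij},I_{vj})/S_{ij}$ to the integral of $F(s_i,t_i)$ over the new variables, and $x_i$ is uniform. There are at most $d$ used jobs in $J_v$. Each contributes $O(R^*)$, both to this integral and to the sum in Lemma 2(b). By (6), $dR^*=O(D)$. All the claims now follow from Lemma 2(b). □

Call a distribution $\nu$ on loopless mappings *nearly uniform* if $\nu(f)/\nu(f')=1+O(\varepsilon)$ whenever $f$ and $f'$ differ at one machine. In that case, whatever other values of $f$ are given,

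$$\nu(f(i)=v\mid\text{those values})=\frac{1+O(\varepsilon)}{m-1}\qquad(v\ne i). \tag{9}$$

Let $N_k$ be the number of cycles of $f$ of length $k$, and put

$$\Theta(f)=\prod_{k\ge2}(1-r^k)^{N_k}.$$

**Theorem 1** *Assume (1) and (2). With high probability, the triple $(\lambda,u,p)$ is regular and admits a nearly uniform $\nu$ such that:*

*(a) $E_\nu\Theta=\Omega(1)$, and the conditional distribution of $f$ is within $o(1)$ in total variation of $\nu(f)\Theta(f)/E_\nu\Theta$;*

*(b) $f$ is light with probability $1-o(1)$, both conditionally and under $\nu$. On light mappings, the conditional distribution of the configuration is at most a constant times $\nu(f)P_f$.*

PROOF: By Lemma 2 and Markov's inequality, we may take a regular triple given which $f$ is light with probability $1-o(1)$.

If two light mappings differ at $k$ machines, delete those machines from both. Lemma 5 shows that their values of $\ln Z$ differ by $O(\varepsilon k)$. A Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend $\ln Z$ in this way to all loopless mappings, and let $\nu$ be proportional to $Z$. Then $\nu$ is nearly uniform.

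By (9), some machine has $k$ or more preimages with probability at most $m2^k/k!$. So $f$ is light with $\nu$-probability $1-o(1)$. Also by (9),

$$E_\nu N_k\le2(1+O(\varepsilon))^k/k. \tag{10}$$

Since $1-r=\Omega(1)$, this gives $-E_\nu\ln\Theta=O(1)$. Jensen's inequality gives $E_\nu\Theta=\Omega(1)$.

By Lemma 3, the conditional probability of a light $f$ is proportional to $\nu(f)E_{P_f}W$. We compare $E_{P_f}W$ with $\Theta(f)$.

Suppose first that the pairs $(s_i,t_i)$ on a cycle of length $k$ are independent with distribution $Q$. Put $U=\prod s_i$ and $U'=\prod t_i$. By the symmetry of $T$,

$$E\,w(\Gamma)=\frac{E_T\big[U^2(U-U')^2/(U^2+U'^2)\big]}{(E_Ts^2)^k}=\frac{E_T(U-U')^2}{2(E_Ts^2)^k}=1-r^k.$$

Since $w=1-1/\cosh(\ln\gamma)$, a product of such weights has Lipschitz constant $O(1)$ in each pair. By Lemma 5(a), we may replace the true pairs by independent ones, one at a time, with error $O(\varepsilon)$ each. We do this on the cycles of length at most $L$.

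On a longer cycle we use $1-w\le2\gamma$. Applying Lemma 5(a) to a multiple of $t/s$, at one machine after another, gives $E_{P_f}\gamma\le(r+O(\varepsilon))^k$. Thus, with $r_1=(1+r)/2$,

$$|E_{P_f}W-\Theta(f)|\le O(\varepsilon)\sum_{k\le L}kN_k+3\sum_{k>L}r_1^kN_k.$$

Take $L=\lceil\varepsilon^{-1/2}\rceil$. By (10), the right side has $\nu$-expectation $o(1)$. This proves (a). It also shows that the sum of $\nu(f)E_{P_f}W$ over light $f$ is $\Omega(1)$. Since $W\le1$, (b) follows. □

## 4 Components and Cycles

When there are enough jobs, Theorem 1 determines the whole graph of split jobs.

**Theorem 2** *Assume (1) and $n/(m^2\ln m)\to\infty$. With high probability there are exactly $m$ split jobs, each on two machines. Regard each as an edge joining its machines. The resulting multigraph is within $o(1)$ in total variation of the multigraph with edges $\{i,f(i)\}$, where the loopless mapping $f$ is drawn with probability*

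$$\frac{\prod_{k\ge2}(1-r^k)^{N_k}}{(1-r)(m-1)(m-1+r)^{m-1}}.$$

PROOF: The hypothesis gives $m\varepsilon^2\to0$. Draw $f$ uniformly from the loopless mappings, so that its values are independent, and put $X=\ln\nu(f)$. Each value affects $X$ by $O(\varepsilon)$. The bounded differences inequality gives

$$1\le Ee^{\theta(X-EX)}\le e^{O(m\varepsilon^2)}\qquad(\theta=1,2).$$

So $e^{X-EX}\to1$ in mean square, and $\nu$ is within $o(1)$ of uniform. By Theorem 1(a), the distribution of $f$ is within $o(1)$ of the one proportional to $\Theta$.

For the denominator, take the matrix whose $i$th row is $\sum_{v\ne i}(e_i-re_v)$. Expanding its determinant by linearity in each row gives $\sum_f\Theta(f)$, as in [7]. Its eigenvalues are $(1-r)(m-1)$ once and $m-1+r$ with multiplicity $m-1$.

Under $\nu$, the expected number of pairs of machines with the same image is $O(m)$. By Lemma 5(c) and Theorem 1(b), two machines point to the same job with probability $O(R^*m^2/n)+o(1)$. This tends to 0 in both of the cases preceding (6). □

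For example, with three machines the split jobs form a triangle with limiting probability $(1+r+r^2)/(2+r)^2$. Otherwise they form a double edge with the third machine attached.

Under (2) alone, the errors at different machines may accumulate. The large features of the basis are nevertheless those of a uniform random mapping. We use three known results.

- For a uniform mapping of $m$ points, with loops allowed, the ranked component sizes divided by $m$ converge to the Poisson–Dirichlet distribution with parameter $1/2$ (Aldous [1]).
- For the same mapping, the probability that more than $y\sqrt m$ points lie on cycles tends to $e^{-y^2/2}$ (Harris [8]).
- Ranked sizes converge in finite dimensional distributions if and only if, for every $h$, the partition induced on $h$ independent uniform samples converges in distribution. The two limits determine each other (Kingman; see [14], Chapter 2).

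The proof reveals the mapping by the usual exploration.

**Explore.**
Input: a mapping $f$, and independent uniform machines $z_1,z_2,\dots$
Output: the values of $f$, one at a time.

Step 0) If every machine has been visited, stop. Otherwise start a *run* at the first unvisited $z_h$.

Step 1) Visit the current machine $i$ and reveal $f(i)$.

Step 2) If $f(i)$ has been visited, end the run and go to Step 0. Otherwise move to $f(i)$ and go to Step 1.

**Theorem 3** *Assume (1), (2) and $m\to\infty$. In the optimal basis:*

*(a) the number of components, divided by $\ln m$, tends to $1/2$ in probability;*

*(b) for fixed $L$, the numbers of cycles through $k=2,\dots,L$ machines are within $o(1)$ in total variation of independent Poisson variables with means $(1-r^k)/k$;*

*(c) the ranked fractions of machines in the components converge in distribution to the Poisson–Dirichlet distribution with parameter $1/2$;*

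*(d) for $y\ge0$, the probability that more than $y\sqrt m$ machines lie on cycles tends to $e^{-y^2/2}$.*

PROOF: We first draw $f$ from $\nu$, and then account for the weight $\Theta$. Let time $\tau$ be the $\tau$th execution of Step 1. By (9), given the past, a run ends at time $\tau$ with probability $(1+O(\varepsilon))(\tau-1)/(m-1)$. Call an interval of times *clear* if no run ends in it. The interval of length $k$ starting at $\tau$ is clear with probability

$$O\big(e^{-k(\tau+k)/(4m)}\big). \tag{11}$$

*The number of components.* Let $A_\tau$ be the number of earlier machines in the current run. A cycle closes at time $\tau$ with conditional probability $(1+O(\varepsilon))A_\tau/(m-1)$. The sum $M=\sum_\tau A_\tau$ is the number of clear intervals in $\{1,\dots,m-1\}$.

The indicators that runs end can be coupled between two sequences of independent indicators, with probabilities $\min\{1,(1\pm O(\varepsilon))(\tau-1)/(m-1)\}$. Since $M$ is monotone in the indicators, it suffices to estimate it for these two sequences. Both satisfy (11).

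The expected number of clear intervals starting at $\tau$ is $O(\min\{\sqrt m,m/\tau\})$. For $\sqrt m\ln m\le\tau\le m/\ln m$ it is $(1+o(1))m/\tau$. Indeed, each length $k\le(m/\tau)\sqrt{\ln m}$ has probability $e^{-(1+o(1))k\tau/m}$, and longer intervals are negligible by (11). Hence $EM=(\frac12+o(1))m\ln m$.

Disjoint intervals are independent, and an interval of length $k$ is the union of at most $4k^2$ ordered pairs of overlapping intervals. So (11) bounds the variance by

$$\sum_\tau O\big(\min\{m^{3/2},(m/\tau)^3\}\big)=O(m^2).$$

Thus $M/(m\ln m)\to1/2$ in probability under $\nu$. The number of cycles differs from the sum of the conditional closing probabilities by a martingale with variance $O(\ln m)$. This proves (a) under $\nu$, and Theorem 1(b) transfers it to the basis.

*The large components.* Fix $K$ and stop at time $\tau_0=\lceil K\sqrt m\rceil$. Let $H$ be the record of the exploration, with machines renamed in order of discovery. At time $\tau$, the distribution of the next outcome differs from that for a uniform mapping by $O(\varepsilon\tau/m+1/m)$ in total variation. So the two records can be coupled to agree with probability $1-o(1)$.

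Once $h$ runs have ended, $H$ tells which of $z_1,\dots,z_h$ share a component. For a uniform mapping, runs end independently with probabilities $\tau/m$. So $h$ runs end by time $\tau_0$ with probability as close to 1 as we like, if $K$ is large.

The record also gives the number of machines on cycles closed by time $\tau_0$. To close a cycle of length $k$ at time $\tau$, the preceding $k-1$ times must be clear and one specified machine must be hit. By (11), the expected number of machines on later cycles is

$$\sum_{\tau>\tau_0}\sum_kO(k/m)\,e^{-(k-1)\tau/(4m)}=O(\sqrt m/K).$$

The same bound holds for a uniform mapping. Letting $m$ and then $K$ tend to infinity, the three known results give (c) and (d) under $\nu$.

*The short cycles.* Fix $L$. A cycle of length at most $L$ through a visited machine must close by time $\tau_0+L$. This has probability $O(L(\tau_0+L)/m)=o(1)$.

Given the exploration, a specified family of disjoint cycles on unvisited machines, of fixed total length $k$, is present with probability $(1+o(1))m^{-k}$. By factorial moments, $N_2,\dots,N_L$ are asymptotically independent Poisson variables with means $1/2,\dots,1/L$. They are also asymptotically independent of $H$.

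By (10), $\prod_{k\le L}(1-r^k)^{N_k}$ approximates $\Theta$ in mean, with an error that tends to 0 as $L$ grows, uniformly in large $n$. Weighting by $\Theta$ therefore leaves the distribution of $H$ asymptotically unchanged. It multiplies the error probabilities above by $O(1)$, and it changes the Poisson means to $(1-r^k)/k$. Theorem 1(a) now gives (b), (c) and (d). □

It follows from (c) that the expected share of machines in the largest component tends to $0.7578\ldots$, the value for random mappings ([6]).

## 5 Cuts and Idle Machines

Fix the unsplit jobs. Trick calls a variable *useless* if its job no longer fits on its machine. If a fractional $x_{vj}$ is useless and $U_v$ is the set of jobs fixed on $v$, the optimal solution violates the cover inequality

$$\sum_{k\in U_v}x_{vk}+x_{vj}\le|U_v| \tag{12}$$

([17], Theorem 5). His guarantee of one useless variable per fractional component amounts, by Theorem 3, to about $\frac12\ln m$ cuts. There are in fact many more.

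**Theorem 4** *Assume (1), (2) and $m\to\infty$. The following limits hold in probability. The number of split jobs, divided by $m$, tends to 1. For each $d\ge0$, the fraction of machines with exactly $d+1$ split jobs tends to $e^{-1}/d!$. The fraction of machines whose fractional variables sum to less than 1 tends to*

$$\frac1e\sum_{d\ge0}\frac1{d!\,(d+1)!}=0.585\ldots,$$

*and each such machine gives a violated inequality (12).*

PROOF: By Theorem 1(b) we may work under $\nu(f)P_f$, with $f$ light. By Lemma 5(c), the expected number of machines that share their job is $O(\varepsilon m)$. This gives the first claim.

Take two machines. By (9), their numbers of preimages converge to independent Poisson variables with mean 1. With probability $1-o(1)$, neither is the image of the other. By Lemma 5(b) and (c), up to an error $o(1)$, these machines and their preimages share no jobs and have independent uniform values $x_i$.

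A machine $v$ with $d$ preimages then has $d+1$ fractional variables: $x_v$, and $1-x_i$ for each preimage $i$. They sum to less than 1 with probability $1/(d+1)!$. The events at the two machines are asymptotically independent, so Chebyshev's inequality gives both fractions.

A full machine has remaining capacity $\sum a_{vj}x_{vj}$, summed over its split jobs. If these variables sum to less than 1, the largest of the jobs does not fit. □

We end by showing that the count of components fails below $m\ln m$ jobs. A machine that receives no work is a component by itself, and such machines become common.

**Theorem 5** *Assume (1), $n/m\to\infty$ and $n=o(m\ln m)$. With high probability LGAP is feasible and $m^{1-o(1)}$ machines receive no work. The optimal basis then has $m^{1-o(1)}$ components.*

PROOF: Choose a small $\delta>0$ with $\alpha+\delta\le(1-2\delta)^2\kappa$. Choose $\omega\to\infty$ with $\omega n/m=o(\ln m)$. Set aside $\lfloor\delta m\rfloor$ machines.

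On the other machines, use capacities $(1-\delta)b$ and assign the jobs in turn. Call a machine *open* if it has room at least $\alpha+\delta$. Give each job to the cheapest open machine on which its size is at most $\alpha+\delta$.

For large $n$, a closed machine has load at least $(1-2\delta)b$, so at least $\delta m$ machines stay open. For $y\le m$, a job has no eligible machine of cost at most $y$ with probability $e^{-\Omega(y)}$. Hence with high probability all jobs are assigned, at total cost at most $\omega n$.

Let $(\lambda',u')$ be the optimal dual solution on these machines with capacities $b$. Costs are nonnegative, so duality gives

$$b\sum_i\lambda'_i\le\sum_ju'_j\le\omega n+(1-\delta)b\sum_i\lambda'_i.$$

Thus $\sum u'_j=O(\omega n)$ and $\sum\lambda'_i=O(\omega m)$, and only $O(\omega)$ prices exceed $m/(4\beta)$. With high probability every job costs at most $m/4$ on $\Omega(m)$ of these machines. So $0\le u'_j\le m/2$ for all $j$.

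Given $u'$, each machine $v$ that was set aside independently satisfies $c_{vj}>u'_j$ for all $j$ with probability

$$\prod_j(1-u'_j/m)\ge e^{-O(\omega n/m)}=m^{-o(1)}.$$

With high probability there are $m^{1-o(1)}$ such machines. They receive no work, provided that the optimal dual solution $(\lambda,u)$ of the full problem has $u\le u'$.

To prove this, take coordinatewise minima of the two dual solutions, keeping $\lambda$ on the machines set aside. The result is feasible for the full dual. The coordinatewise maxima are feasible for the smaller dual. The sum of the two objective values is unchanged, so both new solutions are optimal. Uniqueness gives $\max(u,u')=u'$. □

Several questions remain. We have not treated the window in which $n$ is a constant multiple of $m\ln m$, nor integer data, unequal machines, or capacities computed from the sizes. The theorems concern the first relaxation solved by Trick's heuristic and not the later ones. They are also asymptotic, and we do not claim that they describe the instances of [17], which have at most ten jobs per machine.

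In conclusion, for this generator the shape of the optimal basis changes at about $\ln m$ jobs per machine. Below that order, with $n/m\to\infty$, the basis breaks into $m^{1-o(1)}$ pieces. Above it, the basis has the component structure of a random mapping, and more than half of the machines supply a cut.

## References

[1] D.J. Aldous, "Exchangeability and related topics," *Lecture Notes in Mathematics*, 1117, 1–198 (1985).

[2] T. Bell and A.M. Frieze, "Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p.," arXiv:2308.02946 (2023).

[3] J.F. Benders and J.A.E.E. van Nunen, "A property of assignment type mixed integer linear programming problems," *Operations Research Letters*, 2, 47–52 (1983).

[4] M.E. Dyer and A.M. Frieze, "Probabilistic analysis of the generalised assignment problem," *Mathematical Programming*, 55, 169–181 (1992).

[5] M.E. Dyer, A.M. Frieze, and C.J.H. McDiarmid, "On linear programs with random costs," *Mathematical Programming*, 35, 3–16 (1986).

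[6] P. Flajolet and A.M. Odlyzko, "Random mapping statistics," *Lecture Notes in Computer Science*, 434, 329–354 (1990).

[7] R. Forman, "Determinants of Laplacians on graphs," *Topology*, 32, 35–46 (1993).

[8] B. Harris, "Probability distributions related to random mappings," *Annals of Mathematical Statistics*, 31, 1045–1062 (1960).

[9] R. Kenyon, "Spanning forests and the vector bundle Laplacian," *Annals of Probability*, 39, 1983–2017 (2011).

[10] K. Knight, "Comparing conditional quantile estimators: first and second order considerations," manuscript, University of Toronto.

[11] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, 46, 33–50 (1978).

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, 30, 307–358 (2007).

[13] G. Mordant, "A central limit theorem for the random assignment problem," arXiv:2608.05123 (2026).

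[14] J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875, Springer, Berlin (2006).

[15] H.E. Romeijn and N. Piersma, "A probabilistic feasibility and value analysis of the generalized assignment problem," *Journal of Combinatorial Optimization*, 4, 325–355 (2000).

[16] H.E. Romeijn and D. Romero Morales, "Generating experimental data for the generalized assignment problem," *Operations Research*, 49, 866–878 (2001).

[17] M.A. Trick, "A linear relaxation heuristic for the generalized assignment problem," *Naval Research Logistics*, 39, 137–151 (1992).
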